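# Repairing an Optimal Assignment after $k$ Row Changes in $O((kn)^{3/2}\log n)$ Time, with Polynomial Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a faster algorithm for repairing an optimal solution of an $n\times n$ assignment problem when rows of the cost matrix change. The dynamic Hungarian algorithm of Mills-Tettey, Stentz and Dias takes $O(kn^2)$ time for $k$ changed rows. We reduce this to $O((kn)^{3/2}\log n)$, for arbitrary real costs, by preprocessing the initial matrix once. The preprocessing takes $O(n^4\log n)$ expected time, or near-cubic expected time for polynomially bounded integer costs, and stores $O(n^3)$ numbers. It needs no knowledge of $k$, of the rows that will change, or of their new costs. The repair is deterministic and exact.

Changes may also arrive one at a time. While at most $k$ distinct rows have changed since preprocessing, each change takes $O(n^{3/2}k^{1/2}\log n)$ amortized time, which is truly subquadratic for $k\le n^{1-\varepsilon}$. The same bounds hold for columns in place of rows. A batch that mixes whole rows with whole columns takes an additional $O(n^2)$ time for each change of the less frequent kind.

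## 1 Introduction

In the assignment problem, $n$ jobs must be given to $n$ workers, one each, at the least total cost. The costs form an $n\times n$ matrix with a row for each worker and a column for each job. The Hungarian algorithm [12, 15] can be implemented to solve the problem in $O(n^3)$ time. In applications, the costs rarely stay fixed. When a vehicle is diverted, for instance, its cost of reaching every job changes, and a whole row of the matrix is replaced. Mills-Tettey, Stentz and Dias [13, Theorem 3] showed that after $k$ rows, columns or single entries change, the old solution can be repaired in $O(kn^2)$ time.

A changed row contains only $n$ numbers, so it is natural to ask whether it must cause $n^2$ work. It must if nothing has been computed beyond the old matching and its dual variables (Section 6). We show that much less work suffices if the initial matrix is preprocessed. For arbitrary real costs, we prove the following.

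- **Preprocessing** takes $O(n^4\log n)$ expected time and stores $O(n^3)$ numbers. If the initial costs are integers of magnitude at most $W$, it takes $n^3\log^{O(1)}(n+W)$ expected time (Theorem 4).
- **Any sequence of $q$ row changes** that involves $k$ distinct rows is then processed in $O(q\,n^{3/2}k^{1/2}\log n)$ time. An optimal matching and optimal dual variables are produced after every change (Theorems 2 and 3).
- **A batch of $k$ changed rows or entries** is therefore repaired in $O((kn)^{3/2}\log n)$ time. If a batch of $k$ changes includes $k_1$ whole rows and $k_2$ whole columns, the time is $O((kn)^{3/2}\log n+\min(k_1,k_2)\,n^2)$ (Corollary 1).

For row changes, this improves the bound of [13] by a factor of $\sqrt{n/k}/\log n$, which is a gain for every $k=o(n/\log^2 n)$. Randomness affects only the duration of the preprocessing. The repair bounds hold for every sequence of changes, even one chosen with full knowledge of the stored data. Note that $k$ counts all distinct rows changed since preprocessing.

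The algorithm runs a Hungarian search in which each unchanged row examines only $O(\sqrt{nk})$ columns. To choose them, we solve in advance one transportation problem per row, in which every other row is slightly short of supply. The shortage confines the effect of $k$ arbitrary row changes to a small part of the stored solution. That part can be located by walking through a forest, without scanning the cost matrix.

## 2 Background

### 2.1 Terminology and Notation

We mostly follow the notation of [13]. The graph is complete bipartite, with *rows* $v_1,\dots,v_n$ and *columns* $u_1,\dots,u_n$, where $n\ge2$. Edge $(v_i,u_j)$ has a finite cost $c_{ij}$. A missing edge is represented by a large cost. The initial cost matrix is $C^0$ and the current one is $C$. The *mate* of a node is its partner in a matching.

A *labeling* gives a dual variable $\alpha_i$ to each row and $\beta_j$ to each column. The *slack* of an edge is $s_{ij}=c_{ij}-\alpha_i-\beta_j$. The labeling is *feasible* if all slacks are non-negative, and an edge is *admissible* if its slack is zero. Under a feasible labeling, every complete matching costs at least $\sum_i\alpha_i+\sum_j\beta_j$. A complete matching of admissible edges is therefore optimal.

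Additions, subtractions and comparisons of costs take unit time, as do the usual operations on $O(\log n)$-bit words. To break ties, we replace each cost by a pair whose second coordinate is an integer. Pairs are added coordinatewise and compared lexicographically. The usual shortest-path and primal-dual arguments apply to pairs unchanged. Dropping the second coordinates preserves feasibility and admissibility, so it gives an optimal solution for the original costs.

### 2.2 The Dynamic Hungarian Algorithm

Suppose that row $v_t$ changes. The algorithm of [13] removes the matched edge $(v_t,u_{j_0})$, sets $\alpha_t=\min_j(c_{tj}-\beta_j)$, and performs one stage of the Hungarian algorithm. We describe the stage in its shortest-path form [9], searching from the unmatched column.

The search keeps a clock $\tau$ and a set of *reached* nodes. A node $z$ is reached at time $\tau(z)$. At first only $u_{j_0}$ is reached, at time $0$. The *labeling at time $\tau$* leaves unreached nodes unchanged and gives reached nodes the values

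$$\alpha_i-(\tau-\tau(v_i)),\qquad \beta_j+(\tau-\tau(u_j)). \tag{1}$$

As the clock advances, the only slacks that fall are those between an unreached row $v_i$ and a reached column $u_j$. Such an edge becomes admissible at time $\tau(u_j)+s_{ij}$, where $s_{ij}$ is its slack at the start of the search. At that time $v_i$ is reached, with *parent* $u_j$, and so is the mate of $v_i$.

The search ends when $v_t$ is reached. Parent edges and matched edges then form an augmenting path from $v_t$ to $u_{j_0}$. The stage takes $O(n^2)$ time because every reached column is tested against every row.

### 2.3 Related Work

#### 2.3.1 Repairing and re-solving

The closest earlier result is that of [13], which extends the incremental algorithm of Toroslu and Üçoluk [20]. A single row change can also be answered in $O(n)$ time from a table of all shortest alternating paths. That table is out of date after one repair, however, and a separate table for every set of $k$ rows would mean $\binom nk$ tables.

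For polynomially bounded integer costs, the problem can now be solved from scratch in $n^2\log^{O(1)}n$ time [5, 21]. Our repair is polynomially faster than this for a batch of $k\le n^{1/3-\varepsilon}$ rows. When a solution is needed after each change, it is polynomially faster for all $k\le n^{1-\varepsilon}$.

#### 2.3.2 Algebraic data structures

Dynamic matrix algorithms give subquadratic update times for matching when the weights are absent or are small integers [4, 6, 17]. Algebraic sensitivity oracles handle a batch of $f$ edge changes after preprocessing, for distances [7] and for minimum-cost matchings [8]. Up to logarithmic factors, they take $Wn\,f^{O(1)}$ time for integer costs of magnitude $W$.

These methods can be faster than ours for very small costs, but their running times grow polynomially with $W$. We know of no published algorithm for unrestricted costs that takes truly subquadratic time per changed row, for polynomially many changed rows, after polynomial preprocessing.

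#### 2.3.3 Borrowed ideas

Spare capacity is known to keep augmentations local, both in local flow algorithms [16] and in online matching [2]. Sparse subgraphs that preserve minimum-cost disjoint paths from a source fixed in advance are studied in [3]. The proof of Lemma 3 adapts the lattice argument for dual solutions due to Shapley and Shubik [18]. Reading presorted lists lazily during a shortest-path search goes back to Spira [19]. The preprocessing uses capacity scaling [9] and the isolation lemma [11, 14].

## 3 The Assignment Problem with Changing Rows

We are given $C^0$ and may preprocess it. Rows are then replaced, one at a time, by arbitrary new rows. A changed entry is treated as a change of its row. Let $T$ be the set of rows that have been replaced at least once, and call the other rows *clean*.

**References.** A *scale* is a power of two $d$ with $2\le d\le2\sqrt n$. For each row $v_r$ and scale $d$, let $P(r,d)$ be the following transportation problem with costs $C^0$:

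- every column demands $d$ units;
- every row other than $v_r$ supplies $d-1$ units;
- $v_r$ supplies the remaining $n+d-1$ units.

The *reference* for $(r,d)$ consists of an integral optimal plan $x$ for $P(r,d)$ and an optimal feasible labeling $(\alpha^r,\beta^r)$ with $\alpha^r_r=0$. We omit $d$ from the notation and write $s^r_{ij}=c^0_{ij}-\alpha^r_i-\beta^r_j\ge 0$. Let $F_r$ be the graph of edges with $x_{ij}>0$. The preprocessing ensures:

> **(R1)** $F_r$ is a forest, and $s^r_{ij}=0$ exactly on the edges of $F_r$.

A column $u_j$ is *full* if $x_{rj}=d$. There are at most $1+n/d$ full columns. Every other neighbor of $v_r$ in $F_r$ lies in a component of $F_r-v_r$ that contains a row. We call this component a *branch*, and the neighbor its *root*. Since $F_r$ is a forest, each branch has exactly one root.

For a branch $K$ and a column $u_j\notin K$, define the *threshold*

$$\theta(K,j)=\min_{v_i\in K}s^r_{ij}.$$

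It is positive by (R1). The *list* of $u_j$ holds the branches that do not contain $u_j$, in increasing order of threshold. The preprocessing also ensures:

> **(R2)** The thresholds within each list are distinct.

Each list has a pointer, initially at its first entry. To *release* from the list is to add the root of the branch under the pointer to a set $R_r$ and advance the pointer. The pointers and the sets $R_r$ are kept separately for each scale, and they persist from one change to the next. Figure 1 gives the preprocessing.

---

**Preprocess**

**Input:** The initial matrix $C^0$.

**Output:** A reference for every row and scale, and an optimal matching and labeling.

1. Replace each cost by the pair $(c^0_{ij},\,n\,w_{ij})$, where the $w_{ij}$ are independent and uniform in $\{1,\dots,6n^5\}$.
2. For each row $v_r$ and scale $d$:
   - (a) Compute an integral optimal plan $x$ for $P(r,d)$.
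   - (b) Temporarily subtract $(0,1)$ from the cost of every edge with $x_{ij}=0$. Let $(\alpha^r,\beta^r)$ be a labeling with $\alpha^r_r=0$ that certifies $x$ optimal for these lowered costs.
   - (c) Build the lists, using the costs of step 1, and set $R_r=\emptyset$.
3. If some labeling in step 2(b) does not exist, or (R1) or (R2) fails, start again with new $w_{ij}$.
4. Solve the assignment problem for the costs of step 1, and set $T=\emptyset$.

*Figure 1: The Preprocessing Algorithm*

---

From now on, $C^0$ denotes the matrix of pairs. Costs that arrive later are given second coordinate $0$.

**Heights and shortlists.** Given a labeling $(\alpha,\beta)$ of the current problem, the *height* of a column relative to a clean row $v_r$ is

$$h_r(u_j)=\alpha_r+\beta_j-\beta^r_j. \tag{2}$$

The column is *high* if its height is positive. Section 5 shows that during a search, $v_r$ needs to examine only four kinds of column:

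- the high columns;
- the full columns;
- the roots of branches that contain a row of $T$;
- the roots of branches $K$ with $\theta(K,g)\le h_r(u_g)$ for some column $u_g\notin K$.

The algorithm keeps these columns in a *shortlist* $S_r$. The routine in Figure 2 finds a small set that contains every column of the first kind. Columns of the fourth kind are added by *alarms*, which go off when a rising height meets the next threshold in a list. Figure 3 gives the complete repair.

---

**Enclose**

**Input:** A clean row $v_r$, its forest $F_r$, the set $T$, and a matching $M$.

**Output:** A set $Z$ of columns.

1. Set $Y=T$ and $Z=\emptyset$.
2. Say that a column $u_j\notin Z$ *qualifies* if it is not adjacent to $v_r$ in $F_r$, and each of its neighbors in $F_r$ is either its mate or a member of $Y$.
3. While some column qualifies, add it to $Z$. If it has a mate other than $v_r$, add the mate to $Y$.

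*Figure 2: Enclosing the High Columns*

---

**Repair**

**Input:** The stored data, the current optimal matching $M$ and labeling $(\alpha,\beta)$, and new costs for a row $v_t$.

**Output:** An optimal matching and labeling for the new matrix.

1. Initialize:
   - (a) Replace the row and add $v_t$ to $T$. Use the scale $d$ with $\sqrt{n/|T|}<d\le2\sqrt{n/|T|}$.
   - (b) Remove the matched edge $(v_t,u_{j_0})$ from $M$, and set $\alpha_t=\min_j(c_{tj}-\beta_j)$.
   - (c) For each clean row $v_r$, compute $Z_r$ by **Enclose**. For each $u_j\in Z_r$, release from the list of $u_j$ as long as there is a threshold under the pointer and it is at most $h_r(u_j)$.
   - (d) For each clean row $v_r$, let $S_r$ consist of $Z_r$, $R_r$, the full columns, and the roots of branches that meet $T$. For $v_r\in T$, let $S_r$ contain every column.
2. Set $\tau=0$, create an empty priority queue, and call **Reach**$(u_{j_0})$.
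3. Repeatedly remove an event $(r,j)$ of least key. Discard it if $v_r$ is already reached. Otherwise set $\tau$ to its key and proceed according to its type:
   - *Edge event.* Mark $v_r$ reached at time $\tau$, with parent $u_j$. If $r=t$, go to step 4. Otherwise call **Reach** on the mate of $v_r$.
   - *Alarm.* Release from the list of $u_j$ in the reference of $v_r$. If the released root $u_g$ is not in $S_r$, add it, and post the edge event $(r,g)$ if $u_g$ is already reached. In either case, post a new alarm $(r,j)$.
4. Adopt the labeling (1) at the current time, and augment $M$ along the path from $v_t$ to $u_{j_0}$.

**Reach**$(u_j)$: Mark $u_j$ reached at time $\tau$. For each row $v_r$ with $u_j\in S_r$, post the edge event $(r,j)$. For each clean row $v_r$ with $u_j\in Z_r$, post the alarm $(r,j)$.

**Keys:** The edge event $(r,j)$ has key $\tau(u_j)+s_{rj}$. The alarm $(r,j)$ has key $\tau(u_j)+\theta-h_r(u_j)$, where $\theta$ is the threshold under the pointer. No alarm is posted for an exhausted list. Both keys use the labeling at the end of step 1.

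*Figure 3: The Repair Algorithm*

---

## 4 Example

We follow the shortlist of $v_1$ in a problem with $n=5$. For simplicity, we omit the second coordinates, keep $d=4$ throughout, and let the other rows examine every column. The initial costs and the optimal plan for $P(1,4)$ are

$$C^0=\begin{pmatrix}0&0&0&0&9\\9&0&9&9&2\\8&9&0&8&5\\7&8&8&0&0\\9&9&9&9&0\end{pmatrix},\qquad x=\begin{pmatrix}4&1&1&2&0\\0&3&0&0&0\\0&0&3&0&0\\0&0&0&2&1\\0&0&0&0&3\end{pmatrix}.$$

The reference labeling is zero, and $u_1$ is full. The branches are $\{u_2,v_2\}$, $\{u_3,v_3\}$ and $\{u_4,v_4,u_5,v_5\}$, with roots $u_2$, $u_3$ and $u_4$. The list of $u_5$ holds the first two branches, with thresholds $2$ and $5$. The initial matching is the diagonal, with all dual variables zero.

First, row 5 changes to $(0,9,9,9,9)$. **Enclose** returns the empty set, so $S_1=\{u_1,u_4\}$. At time $0$ the search finds the augmenting path $(u_5,v_4,u_4,v_1,u_1,v_5)$. The dual variables do not change.

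Next, row 4 changes to $(9,9,9,0,9)$, which frees $u_5$ again. Both neighbors of $u_5$ in $F_1$ are now in $T$, so $Z_1=\{u_5\}$ and $S_1=\{u_1,u_4,u_5\}$. The height of $u_5$ rises with the clock. At time $2$, its alarm adds $u_2$ to $S_1$. At the same time, the search finds the path $(u_5,v_2,u_2,v_1,u_4,v_4)$, which uses the newly added column.

The new matching has cost $2$. It is certified by $\beta_5=2$, with all other dual variables zero. Neither repair examined the edge $(v_1,u_3)$.

## 5 Proofs

We first establish the properties of a single reference. We then prove that the repair is optimal, bound its running time, and analyze the preprocessing. All references are assumed to satisfy (R1) and (R2), which step 3 of Figure 1 checks.

In Lemmas 1–3 and Theorem 1, fix a scale $d$, a set $T$ of $k\ge1$ rows, and a row $v_r\notin T$. Write $F=F_r$ and $h=h_r$.

A *$T$-state* is a matching together with a labeling such that, for every row outside $T$:

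- all edges at that row have non-negative slack with respect to $C^0$;
- the row is matched by an admissible edge.

Nothing is required of the rows in $T$. A $T$-state is thus also a $T'$-state for every $T'\supseteq T$.

Extend heights to rows by $h(v_i)=\alpha_r+\alpha^r_i-\alpha_i$, and call a row high if its height is positive. Note that $h(v_r)=0$. For $v_i\notin T$, equation (2) gives $h(u_j)-h(v_i)=s^r_{ij}-s_{ij}$. Hence, in a $T$-state, every $v_i\notin T$ and every $u_j$ satisfy

$$h(u_j)\le h(v_i)+s^r_{ij},\quad\text{with equality exactly when }(v_i,u_j)\text{ is admissible.} \tag{3}$$

By (R1), this has two consequences for an edge at a row outside $T$:

- **(H1)** If the edge is in $F$, its row is at least as high as its column.
- **(H2)** If the edge is admissible, its column is at least as high as its row, with equality only if the edge is in $F$.

**Lemma 1.** *Let $Y$ be a set of rows with $v_r\notin Y$, and let $Z$ be a set of columns whose neighbors in $F$ all lie in $Y$. Suppose that $|Y|\le|Z|+k$. Then:*

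*(a) $|Z|\le(d-1)k$ and $|Y|\le dk$;*

*(b) at most $3dk$ edges of $F$ meet $Y$;*

*(c) $Y$ meets at most $k$ components of $F-v_r$.*

**Proof.** All the demand of $Z$ is supplied by $Y$. Hence

$$d|Z|\le(d-1)|Y|\le(d-1)(|Z|+k),$$

which gives (a).

Since $F$ is a forest, at most $|Y|+|Z|\le2dk$ of its edges join $Y$ to $Z$. Each other edge of $F$ at $Y$ carries at least one unit. Together those edges carry $(d-1)|Y|-d|Z|\le(d-1)k$ units. This gives (b).

If a component $K$ of $F-v_r$ meets $Y$, then $d|Z\cap K|\le(d-1)|Y\cap K|<d|Y\cap K|$. So $K$ contributes at least $1$ to $|Y|-|Z|$. A component that misses $Y$ also misses $Z$. Since $|Y|-|Z|\le k$, this gives (c). ∎

**Lemma 2.** *Given a matching $M$, the routine Enclose runs in $O(dk)$ time and returns at most $(d-1)k$ columns. These include every column that is high in any $T$-state with matching $M$.*

**Proof.** The sets $Y$ and $Z$ of Figure 2 satisfy the hypotheses of Lemma 1 at all times. This gives the bound on $|Z|$.

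To implement the routine, scan the edges of $F$ at each row when it enters $Y$, starting with the rows of $T$. For each column encountered, keep a count of its neighbors in $Y$ other than its mate. Comparing this count with its degree shows whether it qualifies. We can test whether the mate is a neighbor by checking whether $s^r_{ij}=0$.

A column not adjacent to $v_r$ has at least two neighbors, since each supplies at most $d-1$ units. One of them is not its mate, so the scan encounters every qualifying column. By Lemma 1(a) and (b), the time is $O(dk)$.

Now suppose that $u_j$ is high in a $T$-state with matching $M$, but is not in the final set $Z$. By (H1), it is not adjacent to $v_r$. Since it does not qualify, it has a neighbor $v_i\notin Y$ that is neither its mate nor $v_r$. This row is outside $T$, so it has a mate $u_{j'}\ne u_j$. Moreover $u_{j'}\notin Z$, since otherwise $v_i$ would be in $Y$. By (H1) and (H2),

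$$0<h(u_j)\le h(v_i)\le h(u_{j'}).$$

Thus $u_{j'}$ is another high column outside $Z$. Repeating the argument, we eventually close a cycle through at least two columns, which alternates between edges of $F$ and matched edges. All heights on the cycle are equal. By (H2), its matched edges also lie in $F$, contradicting the fact that $F$ is a forest. ∎

The next lemma bounds the number of nodes that are ever high, however often the rows of $T$ change.

**Lemma 3.** *Take any finite collection of $T$-states. Let $Z$ be the set of columns that are high in at least one of them. Let $Y$ consist of $T$ and the rows that are high in at least one of them. Then $Y$ and $Z$ satisfy the hypotheses of Lemma 1.*

**Proof.** We have $v_r\notin Y$ because $h(v_r)=0$. The neighbors of $Z$ lie in $Y$ by (H1). It remains to give an injection from $Y\setminus T$ into $Z$.

Order the states arbitrarily. For $v_i\in Y\setminus T$, let $\sigma$ be the first state in which $h(v_i)$ attains its maximum. Map $v_i$ to its mate $u_j$ in $\sigma$. By (H2), $u_j\in Z$.

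The inequality (3) holds in every state and is an equality in $\sigma$. Therefore $\sigma$ is also the first state in which $h(u_j)$ attains its maximum. So $u_j$ determines $\sigma$, and then determines $v_i$ as its mate in $\sigma$. ∎

**Theorem 1.** *Consider a $T$-state in which $u_j$ is unmatched and $(v_r,u_j)$ is admissible. Then at least one of the following holds:*

*(a) $u_j$ is high;*

*(b) $u_j$ is full;*

*(c) $u_j$ is the root of a branch that meets $T$;*

*(d) $u_j$ is the root of a branch $K$, and $h(u_g)\ge\theta(K,g)$ for some column $u_g\notin K$.*

**Proof.** Suppose that (a), (b) and (c) fail. By (3), $h(u_j)=s^r_{rj}\ge0$. Since $u_j$ is not high, both sides are zero, so $(v_r,u_j)\in F$. Thus $u_j$ is the root of a branch $K$ that misses $T$, and $x_{rj}\le d-1$.

Let $A$ be the set of columns of $K$ with non-negative height. It contains $u_j$. Let $N$ be the set of their neighbors in $F$ other than $v_r$. The rows of $N$ lie in $K$, so they are outside $T$. By (H1), their heights are non-negative.

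Only the root of $K$ receives units from $v_r$. Therefore

$$(d-1)|N|\ \ge\ d|A|-x_{rj}\ \ge\ d|A|-(d-1)\ >\ (d-1)(|A|-1),$$

and so $|N|\ge|A|$. Every row of $N$ is matched, whereas $u_j\in A$ is not. Hence some $v_i\in N$ has a mate $u_g\notin A$. By (3),

$$h(u_g)=h(v_i)+s^r_{ig}\ge s^r_{ig}\ge0.$$

Since $u_g\notin A$, it follows that $u_g\notin K$. Finally, $h(u_g)\ge s^r_{ig}\ge\theta(K,g)$, which is (d). ∎

**Theorem 2.** *Each call of the algorithm in Figure 3 ends with a feasible labeling for the current matrix and a complete matching of admissible edges. The matching is therefore optimal.*

**Proof.** Call an event *live* if its row is unreached. Throughout this proof, slacks and heights refer to the labeling (1) at the time under discussion. We show that the following hold whenever an event is about to be removed.

- **(I1)** The labeling is feasible, and all matched edges and parent edges are admissible.
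- **(I2)** If $v_r$ is unreached and $u_j\in S_r$ is reached, the edge event $(r,j)$ is in the queue.
- **(I3)** Let $v_r$ be clean and unreached, and let $u_j\in Z_r$ have a threshold $\theta$ under its pointer. If $u_j$ is unreached, then $h_r(u_j)<\theta$. If $u_j$ is reached, then $h_r(u_j)\le\theta$ and there is exactly one alarm $(r,j)$ in the queue. Its key is the time at which $h_r(u_j)=\theta$.

Steps 1 and 2 establish these properties.

The queue always has a live event, namely $(t,j_0)$. Let $\tau'$ be the least key of a live event. By (I1) and (I3), $\tau'\ge\tau$. Let $\tau^*\ge\tau$ be the earliest time at which *any* edge between an unreached row and a reached column is admissible. We claim that $\tau'\le\tau^*$.

Suppose instead that $\tau^*<\tau'$, and consider the labeling at time $\tau^*$. It is feasible, and the matched edges and parent edges are still admissible. So is some edge $(v_r,u_j)$ with $v_r$ unreached and $u_j$ reached. By (I2), $u_j\notin S_r$. In particular, $v_r$ is clean.

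Flip $M$ along the path of matched edges and parent edges from $u_j$ to $u_{j_0}$. The resulting matching leaves $u_j$ unmatched and matches every row except $v_t$ by an admissible edge. With the labeling at time $\tau^*$, it forms a $T$-state, so Theorem 1 applies. The same labeling also forms a $T$-state with $M$, and heights depend only on the labeling. Hence every high column lies in $Z_r$, by Lemma 2.

In cases (a), (b) and (c) of Theorem 1, step 1(d) placed $u_j$ in $S_r$. In case (d), $u_g$ is high because thresholds are positive, so $u_g\in Z_r$. By (I3) and $\tau^*<\tau'$, either the list of $u_g$ is exhausted or the threshold under its pointer exceeds $h_r(u_g)\ge\theta(K,g)$. The pointer has therefore passed $K$, and $u_j\in R_r\subseteq S_r$. Every case contradicts $u_j\notin S_r$, which proves the claim.

By the claim, advancing the clock to $\tau'$ keeps the labeling feasible. The slacks of matched edges and parent edges do not change, and a new parent edge is admissible by the definition of its key. This preserves (I1). The posting rules preserve (I2). While $v_r$ is unreached, $h_r(u_j)$ is constant until $u_j$ is reached and afterwards rises with the clock. Since thresholds increase along each list, the posting rules also preserve (I3).

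Every live event reaches a new row or advances a pointer, so the search terminates. By (I1), step 4 then produces a complete matching of admissible edges under a feasible labeling. ∎

**Lemma 4.** *Fix a row $v_r$ and a scale $d$, and consider all releases made so far in their reference. Let $k$ be the value of $|T|$ at the last of them. Then these releases came from at most $(d-1)k$ lists, at most $k+1$ came from any one list, and $|R_r|\le dk$.*

**Proof.** Let $T$ be the set of changed rows at the last release. It does not contain $v_r$. By step 1(b) and (I1), the matching and labeling at the moment of each release form a $T$-state. Apply Lemma 3 to these states, obtaining $Y$ and $Z$.

When a branch $K$ is released from the list of $u_j$, we have $h(u_j)\ge\theta(K,j)>0$. So $u_j\in Z$, and Lemma 1(a) bounds the number of lists.

Let $K'$ be any earlier branch in the same list, and let $v_i\in K'$ attain $\theta(K',j)$. If $v_i\notin T$, then at the moment of this release, (3) and (R2) give

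$$h(v_i)\ge h(u_j)-\theta(K',j)\ge\theta(K,j)-\theta(K',j)>0.$$

Thus $v_i\in Y$, whether or not it belongs to $T$.

It follows that every branch released from a list, except possibly the last one, meets $Y$. By Lemma 1(c), at most $k$ branches meet $Y$. Hence each list has at most $k+1$ releases, and $|R_r|\le k+|Z|\le dk$. ∎

**Theorem 3.** *Starting from the output of the preprocessing, the algorithm in Figure 3 handles any sequence of $q$ row changes that involves $k$ distinct rows in $O(q\,n^{3/2}k^{1/2}\log n)$ total time.*

**Proof.** We use a binary heap as the queue. Counters and membership flags are kept in arrays allocated during preprocessing, and are cleared by retracing the entries used. For each column, we also keep a list of the rows whose shortlists contain it.

Consider one call, in which $|T|=k'\le k$ and $d=\Theta(\sqrt{n/k'})$. By Lemmas 2 and 4, the shortlist of a clean row never has more than

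$$(d-1)k'+dk'+(1+n/d)+k'=O(\sqrt{nk'})$$

columns. The shortlists of the rows in $T$ have $k'n\le n\sqrt{nk'}$ entries in all. Apart from its releases, step 1 therefore takes $O(n\sqrt{nk'})$ time.

Each shortlist entry causes at most one edge event in the call. Each member of a set $Z_r$ causes at most one first alarm, and every further alarm follows a release. Step 4 takes $O(n)$ time. The call thus takes $O(n\sqrt{nk}\log n)$ time, plus $O(\log n)$ per release.

It remains to count the releases over the whole sequence. Scale $d$ is used only while $|T|\le4n/d^2$. By Lemma 4, the number of releases at that scale, over all rows, is

$$O\bigl(n\cdot d\cdot(n/d^2)^2\bigr)=O(n^3/d^3).$$

Every scale used is a power of two greater than $\sqrt{n/k}$. These bounds therefore sum to $O((nk)^{3/2})$. Since $k\le q$, the theorem follows. ∎

**Corollary 1.** *Suppose that $C^0$ and its transpose have been preprocessed. A batch of $k$ changes to $C^0$, consisting of $k_1$ rows, $k_2$ columns and $k-k_1-k_2$ single entries, can be repaired in time*

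$$O\bigl((kn)^{3/2}\log n+\min(k_1,k_2)\,n^2\bigr).$$

*The stored data can be restored within the same time, ready for a different batch of changes to $C^0$.*

**Proof.** By symmetry, assume that $k_2\le k_1$. At most $k$ rows are replaced or contain a changed single entry. Give each of them its final costs, one row at a time, and apply Theorem 3. The resulting matrix differs from the final one in at most $k_2$ columns. Theorem 2 supplies the matching and dual variables that the algorithm of [13] needs, and that algorithm finishes in $O(k_2n^2)$ time. To restore the data, log every write and undo the log. ∎

For integer costs, the last theorem uses a result of Wice [21, Theorem 2.1]. Given a minimum-cost flow problem with $N$ nodes, $m$ arcs, and integral capacities, costs and demands of magnitude at most $B$, it finds an integral optimal flow and integral optimal node prices in $(N+m)\log^{O(1)}(N+B)$ expected time.

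**Theorem 4.** *For real costs, the preprocessing in Figure 1 takes $O(n^4\log n)$ expected time, and $O(n^3)$ stored numbers suffice for all repairs. If the initial costs are integers of magnitude at most $W$, it can be done in $n^3\log^{O(1)}(n+W)$ expected time.*

**Proof.** We first bound the probability of a restart. Fix $r$ and $d$.

*Uniqueness.* If $P(r,d)$ has two optimal plans, they differ on some edge $(v_i,u_j)$. Fix all the random numbers except $w_{ij}$. Among the plans that minimize the first coordinate of the cost, the least second coordinate is a concave piecewise linear function of $w_{ij}$. Its slopes lie in $\{0,n,\dots,dn\}$, because the vertices of the transportation polytope are integral. It therefore has at most $d$ breakpoints, and two optimal plans can differ on this edge only at a breakpoint. So the optimum fails to be unique with probability at most $n^2d/(6n^5)$.

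*Condition (R1).* Suppose that the optimum $x$ is unique. It is then a vertex, so its support is a forest. Every simple cycle of length at least four in its residual graph has positive cost. The second coordinate of that cost is a multiple of $n$, and the cycle uses at most $n$ edges outside the support. Its cost therefore remains non-negative after the subtraction in step 2(b).

So $x$ remains optimal, and the labeling in step 2(b) exists. Under the costs of step 1, this labeling has slack zero on the support and slack at least $(0,1)$ elsewhere. This is (R1).

*Condition (R2).* Suppose that $x$ is unique, but two thresholds in the list of $u_j$ are equal. Let $v_i$ and $v_{i'}$ attain them, so that

$$c^0_{ij}-\alpha^r_i=c^0_{i'j}-\alpha^r_{i'}. \tag{4}$$

Since $x_{ij}=0$, the plan $x$ is also the unique optimum of the problem with $(v_i,u_j)$ forbidden. That problem does not depend on $w_{ij}$. Both rows are connected to $v_r$ in the support, so the costs on the support determine $\alpha^r_i$ and $\alpha^r_{i'}$. Once the other random numbers are fixed, this situation can therefore occur for at most one value of $w_{ij}$, the one that solves (4). Summing over $i$, $i'$ and $j$ gives probability at most $n^3/(6n^5)$.

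There are at most $n^2$ pairs $(r,d)$, and $d\le2n$. An attempt therefore fails with probability at most $1/2$.

*Time for real costs.* The problem $P(r,1)$ is trivial, since $v_r$ supplies everything. Given an optimal plan and labeling for $P(r,d/2)$, double the plan. Every row other than $v_r$ now supplies $d-2$ units. For each such row, send one unit from it to $v_r$ along a shortest residual path, updating the labeling as in [9]. This solves $P(r,d)$ with $n-1$ runs of Dijkstra's algorithm, in $O(n^3)$ time.

Step 2(b) is one run of the Bellman–Ford algorithm, which also takes $O(n^3)$ time. Step 2(c) takes $O(n^2\log n)$ time. There are $O(n\log n)$ pairs $(r,d)$, which gives the stated bound.

*Time for integer costs.* A problem whose costs are pairs is solved by two calls of the algorithm of [21], with capacities too large to be saturated. The first call uses the first coordinates. The second uses the second coordinates, on the edges admissible after the first call. Pairing the two sets of prices gives an optimal labeling.

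In step 2(b), we solve the lowered problem in this way and test whether its labeling certifies $x$. Each pair $(r,d)$, and step 4, then takes $n^2\log^{O(1)}(n+W)$ expected time.

*Space.* By Lemma 4, no pointer at scale $d$ moves beyond position $4n/d^2+2$. The later entries of each list can be discarded without changing any repair. The lists then occupy

$$\sum_d O\bigl(n^2(n/d^2+1)\bigr)=O(n^3)$$

space. All other data occupy $O(n^2\log n)$ space. ∎

## 6 Limitations

Our bounds require preprocessing, and they are quadratic when whole rows and whole columns change together. One construction explains both restrictions.

Split the indices into three sets $I$, $J$ and $L$ of size $n/3$. Put zeros on the diagonal of $C^0$, a matrix $A$ on $I\times J$, a matrix $B$ on $J\times L$, and the value $4$ everywhere else. The entries of $A$ and $B$ lie in $[0,1]$. The diagonal matching is optimal, with all dual variables zero.

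Now replace a row $\ell\in L$ by one with values $a_i\in[0,1]$ on $I$ and $4$ elsewhere. A complete matching that avoids the entries equal to $4$ must use edges $(v_\ell,u_i)$, $(v_i,u_j)$ and $(v_j,u_\ell)$ for some $i\in I$ and $j\in J$, and must be diagonal otherwise. The new optimal cost is therefore

$$\min_{i\in I,\ j\in J}\ (a_i+A_{ij}+B_{j\ell}). \tag{5}$$

This has three consequences.

1. **Some preprocessing is necessary.** With $a=0$ and $B=0$, the value (5) is the least entry of $A$. The old matching and dual variables say nothing about $A$. An algorithm that has nothing else must read $\Omega(n^2)$ entries to repair one row.

2. **Much faster preprocessing would speed up another problem.** Changing each row of $L$ in turn, and undoing each change, finds a minimum-weight triangle in a tripartite graph. With our repair time, this takes $O(n^{5/2}\log n)$ time beyond the preprocessing. The known exponents for that problem are only slightly below $3$; see [1].

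3. **Mixed changes contain a harder query problem.** If column $\ell$ may change together with row $\ell$, then (5) evaluates $\min_{i,j}(a_i+A_{ij}+b_j)$ for arbitrary query vectors $a$ and $b$ with entries in $[0,1]$. This is the min-plus version of the online vector-matrix-vector problem [10]. We know of no truly subquadratic solution to it for real entries, even with polynomial preprocessing.

## 7 Conclusions

After one polynomial-time preprocessing of the initial matrix, an optimal assignment with real costs can be repaired after $k$ row changes in $O((kn)^{3/2}\log n)$ time, compared with $O(kn^2)$ for the dynamic Hungarian algorithm. When changes arrive one at a time, the amortized time per change is truly subquadratic as long as at most $n^{1-\varepsilon}$ distinct rows have changed.

These results are theoretical, and we have not tested the algorithm experimentally. We leave open whether the repair time can be brought close to $kn$, the size of the change, while keeping the preprocessing polynomial.
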